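# Polylogarithmic Regret and Optimal Horizon Scaling in Online Multi-step-ahead Prediction of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online $H$-step-ahead prediction for unknown nonlinear stochastic systems whose innovation law is also unknown. We reduce the problem to one-step prediction under squared loss: the one-step learner is rolled out on blocks of its own past residuals. If the innovations have finite Fisher information, the reduction loses only a factor $H$, without any Lipschitz, mixing, or excitation condition. For partially observed, marginally stable systems with nonlinear output injection, it gives an efficient algorithm with almost-sure regret $\mathcal O(H^{2\kappa+1}\log^5N)$ for all $H\le N$, where $\kappa$ is the size of the largest marginal Jordan block. We prove that the exponent $2\kappa+1$ is optimal for every $\kappa\ge1$. For rougher innovations, of regularity $s<1$, the bound acquires a factor $N^{1-s}$. Unlimited computation removes this factor, but no polynomial-time predictor can lower its exponent unless noisy parities can be learned efficiently.

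**Index Terms:** Model-free learning, multi-step prediction, nonlinear systems, logarithmic regret.

## I. Introduction

Predictive control and planning rely on forecasts many steps ahead, whereas models are usually trained to predict the next output. In a nonlinear system the two tasks can be very different. A model error may be amplified at every step of a roll-out, so perturbation bounds grow exponentially with the horizon. The optimal forecast also depends on the whole noise distribution. Even the exact one-step predictor, iterated without noise, generally has linear regret.

For linear Gaussian systems, online least squares learns the Kalman predictor with polylogarithmic regret, including in the marginally stable case [2]–[4]. Qian and Zheng [1] extended this to $H$-step prediction with a bound of order $H^{4\kappa+1}\log^7N$, up to factors of $\log H$, and proposed structured nonlinear systems as a next step. Direct and iterated linear forecasts are compared in [5], [6]. These analyses use the fact that the optimal forecast is linear in the data.

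Two lines of work go beyond linearity. If the one-step conditional *distribution* can be learned, information inequalities control multi-step errors [7], [8]. With an unknown noise density, however, that is a nonparametric problem. Alternatively, one can simulate a fitted model with its residuals, an idea found already in Brown and Mariano [9]. The closest result to ours is by Müller, Schick, and Wefelmeyer [10]. Assuming finite Fisher information, they obtain root-$N$ asymptotics for residual-based forecasts at a fixed horizon in stationary, ergodic, parametric autoregressions. Related consistency results appear in [11]. These results do not quantify the dependence on the horizon, and they do not cover hidden states or marginal stability.

We show that polylogarithmic regret and polynomial scaling in $H$ both survive nonlinearity. There are three contributions. First, for any system with i.i.d. additive innovations of sufficient regularity, we convert any one-step learner with a short memory state into an $H$-step predictor (Theorem 1). The regret is linear in $H$, and no density is estimated. Second, we apply this to marginally stable systems with nonlinear output injection. The class contains the model of [1], yet the bound improves to $H^{2\kappa+1}\log^5N$ (Theorem 2). A lower bound matches it up to logarithms (Theorem 3). Third, under a standard cryptographic assumption, we determine the best exponent of $N$ that efficient predictors can attain under rough noise (Theorem 4). In particular, two-step prediction can be intractable when one-step prediction is a least-squares problem.

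*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\rho(A)$ is the spectral radius, and $a\wedge b=\min\{a,b\}$. For laws $P,Q$ with densities $p,q$, we write $P\gamma=\int\gamma\,dP$ and $h^2(P,Q)=1-\int\sqrt{pq}$. The squared Hellinger distance $h^2$ is subadditive over products, and $\int|p-q|\le2\sqrt2\,h(P,Q)$.

## II. Preliminaries and Problem Statement

### A. Nonlinear stochastic systems in innovation form

Consider outputs in $\mathbb R^m$ of the form
$$y_k=\hat y_k+e_k,\qquad k=1,2,\dots\tag{1}$$
Here $\hat y_k$ is an unknown measurable function of $y_1,\dots,y_{k-1}$ and the past inputs. The innovations $e_k$ are i.i.d. and centered, with unknown density $\nu$. Inputs are deterministic; random inputs independent of the noise are handled by conditioning. Let $\mathcal F_k=\sigma(y_1,\dots,y_k)$ and $\mathbb E_k=\mathbb E\{\cdot\mid\mathcal F_k\}$.

**Assumption 1.** For some $J\ge1$ and $s\in(0,1]$, we have $h^2(\nu,\nu(\cdot-v))\le J\|v\|^{2s}$ for all $v$.

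Every density with finite Fisher information, such as a Gaussian or Laplace density, has $s=1$. The uniform density on a cube has $s=1/2$.

Our main instance of (1) is the system with nonlinear output injection
$$\hat x_{k+1}=A\hat x_k+B\psi(y_k,u_k)+Le_k,\qquad \hat y_k=C\hat x_k,\qquad \hat x_1=0.\tag{2}$$
The state $\hat x_k\in\mathbb R^n$ is hidden and $(A,B,C,L)$ are unknown. The dictionary $\psi$, with values in $\mathbb R^d$, is known and only assumed measurable. It may contain relays, saturations, or trigonometric terms.

**Assumption 2.** We have $\rho(A)\le1$ and $\rho(A-LC)<1$. For some $K$,
$$\mathbb E\exp(\|e_k\|^2/K)\le2,\qquad \sup_y\|\psi(y,u_k)\|^2\le K\log(k+1)\quad\text{for all }k.$$

Equation (2) is the steady-state Kalman representation of $x_{k+1}=Ax_k+B\psi(y_k,u_k)+w_k$, $y_k=Cx_k+v_k$ with Gaussian noises, because the injected term is observed. The model of [1] has $\psi(y,u)=u$, and almost every realization of its Gaussian inputs satisfies Assumption 2.

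Let $\kappa$ be the size of the largest Jordan block of $A$ with an eigenvalue of modulus one, and let $\kappa=0$ if there is none. Then $\sum_{j<H}\|A^j\|=\mathcal O(H^\kappa)$.

### B. One-step learners

A *one-step learner* has a state $S_k$, which is a finite binary string. Starting from a fixed $S_0$, it follows
$$\check y_k=f_k(S_{k-1}),\qquad S_k=U_k(S_{k-1},y_k).\tag{3}$$
The maps are known and measurable. The map $f_k$ may use inputs up to time $k-1$, and $U_k$ may use inputs up to time $k$. Define the gap, the residual, and the accumulated gap by
$$\Delta_k=\hat y_k-\check y_k,\qquad \varepsilon_k=y_k-\check y_k=e_k+\Delta_k,\qquad \mathcal G_N=\sum_{k=1}^N\big(1\wedge\|\Delta_k\|^2\big).$$
The expected one-step regret equals $\sum_k\mathbb E\|\Delta_k\|^2$, so it dominates $\mathbb E\mathcal G_N$.

### C. Problem statement

At time $k$, a predictor knows $y_1,\dots,y_k$ and $u_1,\dots,u_{k+H-1}$, and outputs $\tilde y_{k+H}$. The benchmark $\bar y_{k+H}=\mathbb E_k y_{k+H}$ knows both the system and $\nu$. As in [1], the regret is
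$$\mathcal R_N=\sum_{k=1}^N\big(\|y_{k+H}-\tilde y_{k+H}\|^2-\|y_{k+H}-\bar y_{k+H}\|^2\big).$$
By orthogonality, $\mathbb E\mathcal R_N=\sum_k\mathbb E\|\tilde y_{k+H}-\bar y_{k+H}\|^2$. We ask whether a good one-step learner suffices to make $\mathcal R_N$ small, and how the best achievable regret grows with $H$.

## III. Main Results

### A. Multi-step prediction by residual replay

Given a state $S$ and a block $\xi=(\xi^1,\dots,\xi^H)\in(\mathbb R^m)^H$, set $S'_0=S$ and
$$y'_j=f_{k+j}(S'_{j-1})+\xi^j,\qquad S'_j=U_{k+j}(S'_{j-1},y'_j).$$
Write $\Phi_k(S,\xi)=(y'_1,\dots,y'_H)$. In this roll-out the learner keeps updating itself on the simulated outputs. Let $\xi_t=(\varepsilon_{t+1},\dots,\varepsilon_{t+H})$ denote a block of actual residuals.

**Lemma 1.** We have $(y_{k+1},\dots,y_{k+H})=\Phi_k(S_k,\xi_k)$.

*Proof.* Induction on $j$ gives $y'_j=y_{k+j}$ and $S'_j=S_{k+j}$. ∎

The future is therefore an exactly known function of the next residual block. Only the law of that block has to be learned, and we approximate it with past blocks.

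We first consider bounded targets. Let $c_k$ be an $\mathcal F_k$-measurable integer vector chosen by the predictor. Let $g_k$ be a known measurable map with $\|g_k(c,\cdot)-c\|\le D$ for all $c$. The target is
$$z_k=g_k(c_k,y_{k+1},\dots,y_{k+H}).$$
Examples are the indicator of a constraint violation within the horizon, and the projection of $y_{k+H}$ onto a ball centered at $c_k$. With $n_k=\lfloor k/(2H)\rfloor$, the *replay predictor* is
$$\tilde z_k=\frac1{n_k}\sum_{i=1}^{n_k}g_k\big(c_k,\Phi_k(S_k,\xi_{k-iH})\big),\tag{4}$$
and $\tilde z_k=c_k$ when $n_k=0$. It takes at most $k/2$ simulated learner steps, whatever $H$ is. Put $\bar z_k=\mathbb E_kz_k$ and
$$\mathcal R^g_N=\sum_{k=1}^N\big(\|z_k-\tilde z_k\|^2-\|z_k-\bar z_k\|^2\big).$$
Fix an injective binary encoding of pairs $(S,c)$. Let $\mathcal B_N$ be the largest code length of $(S_k,c_k)$ over $k\le N$.

**Theorem 1.** Consider any system (1) satisfying Assumption 1 and any learner (3). Let $N\ge2$, $1\le H\le N$, and $\delta\in(0,1)$. With probability at least $1-\delta$,
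$$\mathcal R^g_N\le M_0HD^2\Big(JN^{1-s}\mathcal G_{2N}^{\,s}+\big(\mathcal B_N+\log\tfrac N\delta\big)\log N\Big),\tag{5}$$
where $M_0$ is an absolute constant.

For $s=1$, polylogarithmic one-step regret and memory thus give polylogarithmic $H$-step regret. The system may be chaotic, time-varying, or non-Markovian, and the predictor does not need $J$ or $s$. Closed-loop forecasts are also covered when a known controller has a finite-string state: append that state to $S_k$. The memory term cannot be deleted from (5); see Appendix D.

### B. Online learning and regret guarantee

To apply Theorem 1 to (2), we need a learner with a short state and a small ball that contains $y_{k+H}$.

**Least squares.** Put $F=A-LC$, and let $\phi_k$ stack $y_k$ and $\psi(y_k,u_k)$. Extend all signals by zero to times $t\le0$. Unrolling (2) gives
$$\hat y_k=\sum_{i=1}^pCF^{i-1}[L\ \ B]\,\phi_{k-i}+CF^p\hat x_{k-p}.\tag{6}$$
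Let $G_p$ be the block row of these $p$ coefficients. Following [1], [2], we use epochs $T\le k<2T$ with $T=1,2,4,\dots$, and set $p=\lceil\beta\log(2T)\rceil$.

Within an epoch, $[\,\cdot\,]$ denotes entrywise rounding to $T^{-1}\mathbb Z$, and $Z_k$ stacks $[\phi_{k-1}],\dots,[\phi_{k-p}]$. We predict $\check y_k=0$ for $k<T+p$, and otherwise
$$\check y_k=\Big(\sum_{t=T+p}^{k-1}[y_t]Z_t^{\mathsf T}\Big)V_{k-1}^{-1}Z_k,\qquad V_k=I+\sum_{t=T+p}^kZ_tZ_t^{\mathsf T}.\tag{7}$$

The state stores the first $p$ and the latest $p$ vectors $[\phi_t]$ of the epoch, together with
$$\sum_{t=T+p}^k[\phi_t][\phi_{t-j}]^{\mathsf T},\qquad 0\le j\le p.$$
Each block of $V_k-I$ is one of these sums, or its transpose, up to boundary terms formed from the stored vectors. Hence the state determines (7).

**Locating the output.** The output may grow polynomially in time, so a fixed ball is too large. For $a\in\mathbb R^{n+1}$, write $(a*y)_t=\sum_{i=0}^na_iy_{t-iH}$. At time $k$, solve the linear program
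$$\hat a\in\arg\min\Big\{\max_{0\le i<n}\|(a*y)_{k-iH}\|_\infty:\ a_0=1,\ \|a\|_1\le2^n\Big\},\tag{8}$$
breaking ties lexicographically. Round $-\sum_{i=1}^n\hat a_iy_{k+H-iH}$ to an integer vector $c_k$. Let $g_k$ project $y_{k+H}$ onto the ball with center $c_k$ and radius
$$D_k=H^\kappa\log(k+H+1).$$
The center plays the role of the polynomial-filter hints of Pai and Zheng [12]. Here the filter has stride $H$ and is fitted from data.

> **Algorithm 1: Multi-step prediction by residual replay**
>
> **Input:** $H,\beta,\kappa,n$. For $k=1,2,\dots$:
> 1. Observe $y_k$, record $\varepsilon_k=y_k-\check y_k$, and update the state of (7).
> 2. Compute $c_k$ from (8).
> 3. Run copies of the learner on past residual blocks, and output $\tilde y_{k+H}=\tilde z_k$ from (4).

The first $N$ rounds take polynomially many arithmetic operations and evaluations of $\psi$. Any upper bound on $n$ may be used, by padding the state.

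From now on, $M$ denotes a constant that depends only on $(A,C,L)$, a bound on $\|B\|$, and $J,K,s,\beta$. Its value may change between occurrences.

**Theorem 2.** Consider (2) under Assumptions 1 and 2, and choose $\beta>(\kappa+1)/\log(1/\rho(F))$, with any $\beta>0$ allowed if $\rho(F)=0$. Almost surely there is an $N_0$ such that, for all $N\ge N_0$ and all $1\le H\le N$, Algorithm 1 satisfies
$$\mathcal R_N\le Md^2H^{2\kappa+1}N^{1-s}\log^5N.\tag{9}$$
The same bound holds for $\mathbb E\mathcal R_N$ whenever $N\ge2$ and $H\le N$.

With finite Fisher information, the regret is $\mathcal O(H^{2\kappa+1}\log^5N)$. The constant does not involve any modulus of continuity of $\psi$, and the inputs need not excite the system.

### C. Fundamental limits

**Theorem 3.** For each $\kappa\ge1$, there are fixed $(A,C,L,\psi)$, Gaussian innovations, and uniformly bounded matrices $B_\theta$, $|\theta|\le1$, with the following properties. The largest marginal Jordan block has size $\kappa$. Assumptions 1 and 2 hold with $s=1$, uniformly in $\theta$ and the inputs. For $\kappa+1\le H\le N$ and the constant input $u_k=H^{-1/2}$, every predictor satisfies
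$$\sup_\theta\mathbb E\mathcal R_N\ge c_\kappa H^{2\kappa+1}\log(1+N/H),$$
where $c_\kappa>0$ depends only on $\kappa$.

Thus $2\kappa+1$ is the minimax exponent over systems (2) and their inputs. We do not claim that it is optimal for the linear subclass.

The last result concerns the factor $N^{1-s}$. It uses the *learning parity with noise* (LPN) assumption [13], which we now state. Let $a,u_1,u_2,\dots$ be independent and uniform in $\{0,1\}^\ell$. Let $\omega_k$ equal $(-1)^{a^{\mathsf T}u_k}$, flipped independently with probability $1/4$. The assumption is that no randomized $\operatorname{poly}(\ell)$-time algorithm distinguishes the samples $(u_k,\omega_k)$ from uniformly labeled samples with constant advantage for all large $\ell$.

**Theorem 4.** Fix $s\in(0,1)$.

1. Under the conditions of Theorem 2, a predictor that knows $N,s$ and has unlimited computation achieves $\mathbb E\mathcal R_N\le MdH^{2\kappa+1}\log^5N$ for $H\le N$ and $N\ge\max\{d,M\}$.
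2. There is an explicit family of systems (2) with $n=m=2$, $A=L=0$, $C=I$, $\|B\|\le1$, $J=16$, and $K=3$ for which the following holds. Under the LPN assumption, for any $c,\epsilon>0$, no $\operatorname{poly}(d,N)$-time predictor achieves $\mathbb E\mathcal R_N\le d^cN^{1-s-\epsilon}$ throughout the family with $H=2$.

In part 2, a predictor is a randomized Turing machine with access to the digits of the data. It may even be told $\nu$.

## IV. Technical Proofs

### A. Proof of Theorem 1

We use two lemmas. The first handles overlapping horizons.

**Lemma 2.** Suppose $\zeta_k$ is $\mathcal F_{k+H}$-measurable and $\mathbb E_ke^{\zeta_k}\le1$ for $k$ in a finite range. Then $\sum_k\zeta_k\le H\log(1/\delta)$ with probability at least $1-\delta$.

*Proof.* Let $\Sigma_r$ be the sum over $k\equiv r\pmod H$. Iterated conditioning gives $\mathbb Ee^{\Sigma_r}\le1$. By convexity, $\mathbb E\exp(H^{-1}\sum_r\Sigma_r)\le1$. Now apply Markov's inequality. ∎

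The second is a truncated form of the known subadditivity of Hellinger distance [14]. It is proved in Appendix A.

**Lemma 3.** Let $P,Q$ be laws of $(\xi^1,\dots,\xi^H)$ with successive conditional densities $p_j,q_j$. Put $\eta_j=h^2(p_j,q_j)$, a function of $\xi^1,\dots,\xi^{j-1}$. Then
$$h^2(P,Q)\le12\,\mathbb E_P\Big\{1\wedge\sum_{j=1}^H\eta_j\Big\}.$$

*1) Decomposition of regret.* Let $\mathcal L_N=\sum_{k\le N}\|\tilde z_k-\bar z_k\|^2$ and $Y_k=2(z_k-\bar z_k)^{\mathsf T}(\bar z_k-\tilde z_k)$. Then $\mathcal R_N^g=\mathcal L_N+\sum_kY_k$.

Given $\mathcal F_k$, the variable $Y_k$ is centered and lies in an interval of length $4D\|\tilde z_k-\bar z_k\|$. By Hoeffding's lemma, Lemma 2 applies to $(Y_k-\|\tilde z_k-\bar z_k\|^2)/(2D^2)$. With probability at least $1-\delta/3$,
$$\mathcal R^g_N\le2\mathcal L_N+2HD^2\log(3/\delta).\tag{10}$$

Rounds $k<2H$ contribute at most $2HD^2$ to $\mathcal L_N$. For the other rounds, $n_k\ge k/(4H)$. Let $P_t$ be the conditional law of $\xi_t$ given $\mathcal F_t$, and set $Q=\nu^{\otimes H}$ and $h_t=h(P_t,Q)$. For a pair $\sigma=(S,c)$, define
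$$\gamma_{k,\sigma}(\xi)=g_k(c,\Phi_k(S,\xi))-c,$$
which has norm at most $D$. Take $\gamma=\gamma_{k,(S_k,c_k)}$. Lemma 1 gives $\bar z_k=c_k+P_k\gamma$, so
$$\tilde z_k-\bar z_k=\underbrace{\frac1{n_k}\sum_{i=1}^{n_k}\big(\gamma(\xi_{k-iH})-P_{k-iH}\gamma\big)}_{\text{sampling error}}+\underbrace{\frac1{n_k}\sum_{i=1}^{n_k}(P_{k-iH}-Q)\gamma}_{\text{past mismatch}}+\underbrace{(Q-P_k)\gamma}_{\text{future mismatch}}.\tag{11}$$

*2) Sampling error.* The function $\gamma$ depends on the blocks being replayed. We handle this by a description-length union bound, as in adaptive data analysis [15].

For fixed $\sigma$, the summands taken in chronological order are martingale differences of norm at most $2D$. Pinelis' inequality [16, Thm. 3.5] states that a sum of $r$ Hilbert-space martingale differences, each of norm at most $b$, has norm at least $x$ with probability at most $2e^{-x^2/(2rb^2)}$.

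Assign failure probability $\delta4^{-|\sigma|}/(6N)$ to each pair $(k,\sigma)$, where $|\sigma|$ is the code length. These probabilities sum to at most $\delta/3$. Outside the union of the failure events, the squared sampling error at every time $k$ is at most
$$\frac{8D^2}{n_k}\Big(\mathcal B_N\log4+\log\frac{12N}\delta\Big).$$
The sum over $2H\le k\le N$ is therefore at most
$$32HD^2\Big(\mathcal B_N\log4+\log\frac{12N}\delta\Big)\log N.\tag{12}$$

*3) Mismatch errors.* For every function $\gamma$ bounded by $D$, we have $\|(P_t-Q)\gamma\|^2\le8D^2h_t^2$. The squared future mismatch is thus at most $8D^2h_k^2$. By convexity, the squared past mismatch is at most $8D^2n_k^{-1}\sum_ih_{k-iH}^2$.

Block $\xi_t$ is used at time $k=t+iH$ only if $i\le t/H$. Each use has weight $1/n_k\le4H/t$, so its total weight is at most $4$. The two squared mismatch terms therefore sum to at most $40D^2\sum_{t=1}^Nh_t^2$.

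The field $\mathcal F_t$ and the residuals $\varepsilon_{t+1},\dots,\varepsilon_{t+j-1}$ generate $\mathcal F_{t+j-1}$. Given this field, $\varepsilon_{t+j}$ has density $\nu(\cdot-\Delta_{t+j})$. Lemma 3 and Assumption 1 give
$$h_t^2\le12\,\mathbb E_tX_t,\qquad X_t=1\wedge J\sum_{j=1}^H\|\Delta_{t+j}\|^{2s}.$$
Only gaps along the *actual* trajectory occur here. This is why we need no stability property of the roll-outs.

Since $e^{-x}\le1-x/2$ on $[0,1]$, Lemma 2 applies to $\frac12\mathbb E_tX_t-X_t$. With probability at least $1-\delta/3$,
$$\sum_{t=1}^N\mathbb E_tX_t\le2\sum_{t=1}^NX_t+2H\log(3/\delta).$$
Each gap occurs in at most $H$ blocks. As $J\ge1$, Hölder's inequality yields
$$\sum_{t=1}^NX_t\le HJ\sum_{k=1}^{2N}\big(1\wedge\|\Delta_k\|^2\big)^s\le HJ(2N)^{1-s}\mathcal G_{2N}^{\,s}.$$
Combining these bounds with (10)–(12) proves (5). ∎

### B. Proof of Theorem 2

The following lemmas are proved in Appendices B and C. They use only Assumption 2 and, for Lemma 4, the choice of $\beta$.

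**Lemma 4.** For each $N\ge2$, with probability at least $1-2N^{-4}$,
$$\mathcal G_{2N}\le Md\log^3N,\qquad \mathcal B_N\le Md^2\log^2N.$$

**Lemma 5.** Let $W_t=\sqrt{\log(t+1)}+\max_{j\le t}\|e_j\|$. There is a constant $M_1$, with the same dependencies as $M$, such that on every trajectory
$$\|y_{k+H}-c_k\|\le M_1H^\kappa W_{k+H}\qquad\text{for all }k,H\ge1.$$

We first bound the effect of the projection. Put $o_t=\max\{0,M_1W_t-\log(t+1)\}$. By Lemma 5,
$$\|y_{k+H}-z_k\|\le H^\kappa o_{k+H},\qquad \|\bar y_{k+H}-\bar z_k\|\le H^\kappa\,\mathbb E_ko_{k+H}.$$
The tail bound $\mathbb P\{\max_{j\le t}\|e_j\|>x\}\le2te^{-x^2/K}$ gives $\mathbb E(o_t+o_t^2)\le Mt^{-3}$. Hence the random variable
$$\Omega=\sum_{t\ge2}\sum_{k=1}^{t-1}\big(o_t+o_t^2+\mathbb E_ko_t\big)$$
satisfies $\mathbb E\Omega\le M$. It depends on neither $H$ nor $N$.

The points $z_k,\bar z_k,\tilde z_k$ lie in one ball of radius at most $D_N$. Expanding the squares shows that the $k$th term of $\mathcal R_N-\mathcal R_N^g$ is at most
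$$8D_N\|y_{k+H}-z_k\|+\|y_{k+H}-z_k\|^2+4D_N\|\bar y_{k+H}-\bar z_k\|.$$
Since $H^\kappa\le D_N$, we obtain
$$\mathcal R_N\le\mathcal R_N^g+8D_N^2\Omega.\tag{13}$$

Apply Theorem 1 with $\delta=N^{-4}$ and $D=D_N\le H^\kappa\log(2N+1)$. By Lemma 4, $\mathcal R_N^g$ obeys the bound (9) except with probability $3N^{-4}$. These probabilities are summable over all pairs $H\le N$. The Borel–Cantelli lemma, (13), and $\Omega<\infty$ give the almost-sure claim. The claim in expectation follows because $\mathcal R_N^g\le4ND_N^2$ always holds. ∎

### C. Proof of Theorem 3

The example models dead reckoning with an unknown gyroscope bias. The first output is a heading,
$$\vartheta_1=e_1^0,\qquad \vartheta_{k+1}=\vartheta_k+\theta+e^0_{k+1}.$$
This is a scalar block of (2) with $A=C=L=1$ and constant forcing $\theta$. The other two outputs form a planar position. In complex notation, they follow
$$\hat x'_{k+1}=A'\hat x'_k+B'e^{\mathrm iu_k\vartheta_k}+L'e'_k,\qquad y'_k=C'\hat x'_k+e'_k.$$
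Here $A'$ is the upper Jordan block of size $\kappa$ at $1$, $C'$ selects the first coordinate, and $B'$ is the last basis vector. Thus $C'A'^jB'=\binom j{\kappa-1}$. By observability, we can choose $L'$ so that $A'-L'C'$ is nilpotent. All innovation coordinates are independent standard Gaussians, and $\psi=(1,\cos u\vartheta,\sin u\vartheta)$.

For $u=H^{-1/2}$, we have $\mathbb E_ke^{\mathrm iu\vartheta_{k+j}}=e^{\mathrm iu\vartheta_k}e^{\mathrm iju\theta-j/(2H)}$. Therefore
$$\bar y'_{k+H}=C'A'^{H-1}\hat x'_{k+1}+e^{\mathrm iu\vartheta_k}\Gamma(\theta),\qquad \Gamma(\theta)=\sum_{j=1}^{H-1}\binom{H-1-j}{\kappa-1}e^{\mathrm iju\theta-j/(2H)}.$$
The state $\hat x'_{k+1}$ can be computed from the data without $\theta$. Any predictor consequently yields an estimator of $\operatorname{Im}\Gamma(\theta)$ with error at most $\|\tilde y_{k+H}-\bar y_{k+H}\|$.

For $|\theta|\le H^{-1/2}$, we have $|ju\theta|\le1$. Using $\sum_jj\binom{H-1-j}{\kappa-1}=\binom H{\kappa+1}$, we get
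$$\frac{d}{d\theta}\operatorname{Im}\Gamma(\theta)\ge\frac{\cos1}{\sqrt{eH}}\binom H{\kappa+1}\ge c'_\kappa H^{\kappa+1/2}.$$

Give $\theta$ the prior density $\sqrt H\cos^2(\pi\sqrt H\theta/2)$ on this interval. Its Fisher information is $\pi^2H$, while that of the data up to time $k$ is $k-1$. The van Trees inequality [17] bounds the Bayes risk below by the squared prior mean of the derivative, divided by the sum of these informations. Hence
$$\sup_\theta\mathbb E\mathcal R_N\ge\sum_{k=1}^N\frac{(c'_\kappa)^2H^{2\kappa+1}}{k-1+\pi^2H}\ge c_\kappa H^{2\kappa+1}\log(1+N/H).\qquad∎$$

### D. Proof of Theorem 4

*1) Unlimited computation.* Let $r=\kappa+2+1/s$ and $p=\lceil r\beta\log N\rceil$. Form $Z_k$ from the latest $p$ vectors $\phi_t$, now rounded to $N^{-r}\mathbb Z$. Each matrix $G$ with entries in $N^{-r}\mathbb Z\cap[-N,N]$ defines a learner $\check y_k=GZ_k$. The logarithm of the number of these learners is at most $Md\log^2N$.

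For $N\ge M$, the rounded version of $G_p$ is among them. On the event $\mathcal E_N$ of Appendix B, equation (6) shows that this learner satisfies
$$\|\Delta_k\|\le MdpN^{\kappa-r}\sqrt{\log N}\le MN^{-1/s}\qquad(k\le2N,\ N\ge d).$$
Thus $N^{1-s}\mathcal G_{2N}^s\le M$, and also $\mathcal B_N\le Md\log^2N$. With the balls of Section III-B, Theorem 1 gives $\mathbb E\mathcal R_N^g\le MdHD_N^2\log^3N$ for its replay predictor.

Aggregate all the replay predictors by exponential weights, with one copy for each residue of $k$ modulo $H$. Each copy sees its previous loss before predicting again. Squared loss on a ball of radius $D_N$ is $(8D_N^2)^{-1}$-exp-concave. Each copy therefore loses at most $8D_N^2$ times the logarithm of the number of experts, relative to any expert [18, Sec. 3.3]. The aggregate stays in the ball, so (13) applies and proves part 1.

*2) The hard family.* We hide a parity in a fine oscillation of the noise density, in the spirit of continuous LWE [19]. For integers $N\ge\ell$, set
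$$d=\ell+1,\qquad q=\lceil100\ell\sqrt N\rceil,\qquad \alpha=q^{-s}/2.$$
Let $\varphi(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and zero elsewhere. The two innovation coordinates are independent, with densities
$$\nu_1(t)=\varphi(t)(1+\alpha\cos\pi qt),\qquad \nu_2=\varphi.$$
Both are even probability densities, since $\int\varphi(t)\cos(\pi jt)\,dt=0$ for integers $j\ge2$.

We have $\|(\sqrt\varphi)'\|_{L^2}=\pi/2$. For $|v|\le1$, it follows that
$$\|\sqrt{\nu_i}(\cdot-v)-\sqrt{\nu_i}\|_{L^2}\le2|v|+\alpha\min\{2,\pi q|v|\}\le4|v|^s.$$
So Assumption 1 holds with $J=16$.

For an unknown $a\in\{0,1\}^\ell$ and inputs $u_k\in\{0,1\}^\ell$, consider
$$y^{(1)}_{k+1}=a^{\mathsf T}u_k/q+e^{(1)}_{k+1},\qquad y^{(2)}_{k+1}=\cos(\pi qy^{(1)}_k)+e^{(2)}_{k+1}.$$
This is (2) with $\psi=(u/\ell,\cos\pi qy^{(1)})$, $\|B\|\le1$, and $K=3$. With $\chi_k=(-1)^{a^{\mathsf T}u_k}$,
$$\bar y^{(2)}_{k+2}=\chi_k\,\mathbb E\cos(\pi qe^{(1)}_{k+1})=\alpha\chi_k/2.$$

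Suppose a predictor achieves the regret in part 2, and let $\hat\chi_k\in\{\pm1\}$ be the sign of $\tilde y^{(2)}_{k+2}$. A wrong sign implies a squared gap of at least $\alpha^2/4$. The expected fraction of wrong signs is thus $\mathcal O(\ell^{c+2}N^{-\epsilon})$. Take $N$ to be a sufficiently large fixed power of $\ell$, so that this tends to zero.

*3) The reduction.* Given samples $(u_k,\omega_k)$, draw $y^{(1)}_{k+1}$ from the density $\varphi(t)(1+2\alpha\omega_k\cos\pi qt)$. Generate $y_1$ and the second coordinate as in the system. The polynomially many digits read by the predictor can be sampled in polynomial time with negligible error.

Under LPN, averaging over the label noise gives the density $\varphi(t)(1+\alpha\chi_k\cos\pi qt)$. The true system has the density $\varphi(t-\mu_k)(1+\alpha\chi_k\cos\pi qt)$, where $\mu_k=a^{\mathsf T}u_k/q$. Their squared Hellinger distance is at most
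$$\tfrac34(\pi\mu_k/2)^2\le2\ell^2/q^2.$$
The two trajectory laws therefore have $h^2\le2\cdot10^{-4}$ and total variation distance at most $0.02$. For large $\ell$, the expected fraction of wrong signs on simulated data is at most $0.03$. By Markov's inequality, this fraction is at most $1/4$ with probability at least $0.88$.

Consider the statistic $N^{-1}\sum_{k\le N}\hat\chi_k\omega_k$. The guess $\hat\chi_k$ uses only the labels $\omega_1,\dots,\omega_{k-1}$, so Azuma's inequality applies. Under uniform labels, the statistic tends to zero in probability. Under LPN, it differs from $(2N)^{-1}\sum_k\hat\chi_k\chi_k$ by a term tending to zero in probability. The latter quantity is at least $1/4$ with probability at least $0.88$. Thresholding at $1/8$ thus distinguishes the two cases, contradicting the LPN assumption. ∎

## V. Conclusion

We reduced online multi-step prediction to one-step prediction under squared loss, for systems with i.i.d. innovations of unknown law. For marginally stable systems with nonlinear output injection and finite Fisher information, the regret is polylogarithmic in $N$ with the optimal horizon exponent $2\kappa+1$. For rougher noise, polylogarithmic regret remains statistically possible, but under LPN it cannot be attained efficiently. Open questions include the optimal power of $\log N$ and efficient prediction when the nonlinearity acts on the hidden state.

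## References

[1] J. Qian and Y. Zheng, "Logarithmic regret and polynomial scaling in online multi-step-ahead prediction," arXiv:2511.12467, 2025.

[2] A. Tsiamis and G. J. Pappas, "Online learning of the Kalman filter with logarithmic regret," arXiv:2002.05141, 2020.

[3] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," *COLT*, 2020.

[4] J. Qian and Y. Zheng, "Model-free online learning for the Kalman filter: Forgetting factor and logarithmic regret," arXiv:2505.08982, 2025.

[5] C.-K. Ing, J.-L. Lin, and S.-H. Yu, "Toward optimal multistep forecasts in non-stationary autoregressions," *Bernoulli*, vol. 15, 2009.

[6] A. Somalwar, B. D. Lee, G. J. Pappas, and N. Matni, "Statistical efficiency of single- and multi-step models for forecasting and control," arXiv:2603.23465, 2026.

[7] M. Hutter, "Optimality of universal Bayesian sequence prediction for general loss and alphabet," *J. Mach. Learn. Res.*, vol. 4, 2003.

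[8] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," *NeurIPS*, 2020.

[9] B. W. Brown and R. S. Mariano, "Residual-based procedures for prediction and estimation in a nonlinear simultaneous system," *Econometrica*, vol. 52, 1984.

[10] U. U. Müller, A. Schick, and W. Wefelmeyer, "Efficient prediction for linear and nonlinear autoregressive models," *Ann. Statist.*, vol. 34, 2006.

[11] K. Wu and D. N. Politis, "Bootstrap prediction inference of non-linear autoregressive models," arXiv:2306.04126, 2023.

[12] C.-F. Pai and Y. Zheng, "Online nonstochastic prediction: Logarithmic regret via predictive online least squares," arXiv:2605.04364, 2026.

[13] A. Blum, M. Furst, M. Kearns, and R. J. Lipton, "Cryptographic primitives based on hard learning problems," *CRYPTO*, 1993.

[14] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," *APPROX-RANDOM*, 2009.

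[15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *NeurIPS*, 2015.

[16] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[18] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[19] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," *STOC*, 2021.

[20] Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovsky, "Adaptive recovery of signals by convex optimization," *COLT*, 2015.

[21] S. Elder, "Challenges in Bayesian adaptive data analysis," arXiv preprint, 2016.

## Appendix: Additional Details

### A. Proof of Lemma 3

Work under $P$. Put $\Lambda_j=\prod_{i\le j}\sqrt{q_i/p_i}$, with $\Lambda_0=1$, and let $x=\mathbb E\{1\wedge\sum_j\eta_j\}$. Then
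$$\mathbb E\{\Lambda_j\mid\xi^1,\dots,\xi^{j-1}\}=(1-\eta_j)\Lambda_{j-1},\qquad h^2(P,Q)=1-\mathbb E\Lambda_H,$$
and $\Lambda_j^2$ is a supermartingale.

Let $\tau$ be the first $j\in\{0,\dots,H-1\}$ with $\Lambda_j\ge2$ or $\eta_1+\dots+\eta_{j+1}>1$. Set $\tau=H$ if there is none. This is a stopping time, and
$$1-\mathbb E\Lambda_\tau=\mathbb E\sum_{j\le\tau}\Lambda_{j-1}\eta_j\le2x,\qquad \mathbb E(1-\Lambda_\tau)^2\le2-2\,\mathbb E\Lambda_\tau\le4x.$$

On $\{\tau<H\}$ there are two cases. If $\Lambda_\tau\ge2$, then $\Lambda_\tau\le2(1-\Lambda_\tau)^2$. Otherwise $\Lambda_\tau<2$ and $\sum_j\eta_j>1$, an event of probability at most $x$. Hence
$$h^2(P,Q)\le1-\mathbb E\Lambda_\tau+\mathbb E\{\Lambda_\tau\mathbf 1_{\tau<H}\}\le2x+8x+2x.\qquad∎$$

### B. Proof of Lemma 4

The event $\mathcal E_N=\{\max_{k\le2N}\|e_k\|^2\le7K\log N\}$ has probability at least $1-N^{-4}$. On it,
$$\|\hat x_k\|+\|\phi_k\|\le Mk^\kappa\sqrt{\log N}\qquad(k\le2N).$$
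The state and $c_k$ then consist of at most $Md^2\log N$ numbers. Each is a multiple of $T^{-2}$ of size at most $N^M$. This proves the bound on $\mathcal B_N$.

Fix an epoch, and let all sums run over $T+p\le k\le\min\{2T-1,2N\}$. The choice of $\beta$ gives $\|F^p\|\le MT^{-\kappa-1}$. The coefficients in (6) decay geometrically, so $\|G_p\|_F\le M$. On $\mathcal E_N$,
$$[y_k]=G_pZ_k+e_k+r_k,\qquad \|r_k\|\le M\sqrt{d\log N}/T.$$

Put $w_k=Z_k^{\mathsf T}V_{k-1}^{-1}Z_k$ and $\lambda_k=w_k/(1+w_k)$, both $\mathcal F_{k-1}$-measurable. Since $1+w_k=\det V_k/\det V_{k-1}$, Hadamard's inequality gives, on $\mathcal E_N$,
$$\sum\lambda_k\le\sum\log(1+w_k)\le Md\log^2N.\tag{14}$$

Completing the square shows that sample $k$ raises the minimum of the ridge objective by $(1-\lambda_k)\|[y_k]-\check y_k\|^2$. Comparing the final minimum with the value at $G_p$ gives
$$\sum(1-\lambda_k)\|[y_k]-\check y_k\|^2\le\sum\|e_k+r_k\|^2+M.$$
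Write $[y_k]-\check y_k=e_k+\Delta_k+r'_k$, where $\|r'_k\|\le\sqrt m/T$. Use $\|\Delta_k+r'_k\|^2\ge\frac12\|\Delta_k\|^2-\|r'_k\|^2$. There are at most $T$ terms, so on $\mathcal E_N$,
$$\frac12\sum(1-\lambda_k)\|\Delta_k\|^2\le\sum\lambda_k\|e_k\|^2-2\sum(1-\lambda_k)e_k^{\mathsf T}\Delta_k+Md\log N.\tag{15}$$

Jensen's inequality gives $\mathbb E_{k-1}\exp(\lambda_k\|e_k\|^2/K)\le2^{\lambda_k}$. Since $e_k$ is centered and sub-Gaussian, we also have $\mathbb E\exp(v^{\mathsf T}e_k)\le\exp(M\|v\|^2)$. By Lemma 2 with $H=1$, each of the following holds with probability at least $1-N^{-7}$:
$$\sum\lambda_k\|e_k\|^2\le K\sum\lambda_k+7K\log N,$$
$$-2\sum(1-\lambda_k)e_k^{\mathsf T}\Delta_k\le\frac14\sum(1-\lambda_k)\|\Delta_k\|^2+M\log N.$$
The total failure probability over all epochs is at most $N^{-4}$.

Substituting into (15) and using (14) gives $\sum(1-\lambda_k)\|\Delta_k\|^2\le Md\log^2N$. Moreover,
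$$1\wedge\|\Delta_k\|^2\le(1-\lambda_k)\|\Delta_k\|^2+\lambda_k,$$
and the first $p$ rounds of the epoch add at most $p$ to $\mathcal G_{2N}$. Summing over the $\mathcal O(\log N)$ epochs completes the proof. ∎

### C. Proof of Lemma 5

Write $\det(xI-A^H)=\sum_{i=0}^na_ix^{n-i}$. All roots lie in the closed unit disk, so $a$ is feasible in (8) for every $H$.

Let $\zeta_t=B\psi(y_t,u_t)+Le_t$ for $t\ge1$, and $\zeta_t=0$ otherwise. For $0\le i\le n$,
$$y_{t-iH}=CA^{(n-i)H}\hat x_{t-nH}+\sum_{j=1}^{(n-i)H}CA^{j-1}\zeta_{t-iH-j}+e_{t-iH}.$$
Multiply by $a_i$ and sum over $i$. The state terms cancel by the Cayley–Hamilton theorem, so
$$\|(a*y)_t\|_\infty\le E:=MH^\kappa W_{k+H}\qquad\text{for all }t\le k+H.$$

Let $v=\hat a*y$. Optimality in (8) gives $\|v_{k+H-iH}\|_\infty\le E$ for $1\le i\le n$. We now commute the two filters, a device familiar from adaptive signal recovery [20]. The identity $a*v=\hat a*(a*y)$ gives
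$$v_{k+H}=\big(\hat a*(a*y)\big)_{k+H}-\sum_{i=1}^na_iv_{k+H-iH}.$$
Thus $\|v_{k+H}\|_\infty\le2^{n+1}E$. Finally, $y_{k+H}-c_k$ differs from $v_{k+H}$ by at most $1/2$ in each coordinate. ∎

### D. The memory term in Theorem 1

We show that (5), whose constant is dimension-free, is false without $\mathcal B_N$. The example uses linear codes, as in [21], and its output dimension grows with $N$.

For $i\le N$, draw an unknown vector $a_i\in\{0,1\}^{N+1}$ independently and uniformly among those supported on the first $i+1$ coordinates. At each time $t$, draw a uniform $v_t\in\{0,1\}^{N+1}$ and a uniform sign $\omega_t$. The output lists the signs
$$\omega_t,\qquad (-1)^{v_{t,j}}\ \ (j\le N+1),\qquad \omega_t(-1)^{a_i^{\mathsf T}v_t}\ \ (i\le N),$$
each plus independent noise of density $\varphi$. The signs can be read off exactly. Convexity and subadditivity of $h^2$ give Assumption 1 with $s=1$ and $J=2$.

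Let $\hat a_k$ be the lexicographically first candidate for $a_k$ consistent with the data up to time $k$. Add one more output, which is pure noise at times $1$ and $2$ and then follows
$$y^0_{k+2}=(-1)^{(a_k+\hat a_k)^{\mathsf T}v_{k+1}}+e^0_{k+2},\qquad e^0_t\sim\varphi.$$
The first term is a known function of earlier outputs. A learner that stores all the signs therefore has $\mathcal G_{2N}=0$.

On the other hand, the two-step benchmark for $y^0_{k+2}\in[-2,2]$ is $\mathbf 1\{\hat a_k=a_k\}$. With probability at least $1/2$, the $k$ observed equations for $a_k$ are linearly independent, leaving two equally likely candidates. Averaged over the $a_i$, every predictor of this target has expected regret at least $N/8$. Without $\mathcal B_N$, inequality (5) would give $\mathcal O(\log^2N)$. ∎
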